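# Robust Covariance Estimation at Every Time Budget via Certified Sparse Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covariance estimation in spectral norm from $n$ samples in $\mathbb R^d$ when an adversary has replaced a fraction $\eta$ of them. For each level $\ell$, we give an estimator that runs in time $n^{O(\ell)}$. Up to logarithmic factors, its error on Gaussian data is
$$\eta+\sqrt{d/n}+\big(\eta^2d^2/(n\ell)\big)^{1/4}.$$
The first two terms are the minimax rate, and we show that the third is necessary for polynomial tests of degree $\ell$. Taking $\ell=1$ gives constant accuracy from $\tilde O(d+\eta^2d^2)$ samples in polynomial time, where quasi-polynomial time was needed before.

The estimator uses a new certificate for the sparse singular values of a random matrix. This certificate also bounds the $\ell_1/\ell_2$ distortion of a random $d$-dimensional subspace of $\mathbb R^n$ by $\Delta$ in time $\exp\tilde O(1+d^2/(n\Delta^4))$. With the matching low-degree lower bound, this answers an open question of Diakonikolas, Hopkins, Pensia and Tiegel.

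## I. Introduction

PCA, whitening and least squares all rely on a covariance estimate that is accurate in spectral norm. For Gaussian data, order $d$ samples provide one. *Robust covariance estimation* asks for the same guarantee after a fraction $\eta$ of the samples has been replaced. The minimax error is then $\eta+\sqrt{d/n}$ [1], but efficient algorithms need many more samples than this rate suggests. The filter of [2] needs at least $d^2$, and statistical query bounds indicate that this is necessary for constant $\eta$ [3]. For smaller $\eta$, the sum-of-squares (SoS) method of [4] needs $\eta d^2$.

*Sparse singular value certification* is the bottleneck. Given a random $n\times d$ matrix, one must prove that no $\eta n$ of its rows carry much of the variance in any direction. Diakonikolas, Hopkins, Pensia and Tiegel [5] do this in time $n^{O(1/\epsilon)}$ when $n\gg\eta^2d^{2+\epsilon}$. They reach the conjectured threshold $n\approx\eta^2d^2$ only in quasi-polynomial time.

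The same certificates bound the distortion of a random subspace. Guruswami, Hsieh and Raghavendra [6] certify constant distortion in subexponential time. Finding "a full three-way tradeoff among dimension, distortion, and running time" is posed as an open problem in [5, Sec. 1.2.2].

*Contributions.* (1) We certify sparse singular values in time $n^{O(\ell)}$ once $n\gtrsim d+\eta^2d^2\log^3n/\ell$. This gives the three-way tradeoff. At $\ell=1$ it removes the factor $d^\epsilon$ of [5], using a relaxation of degree six. (2) We obtain the corresponding tradeoff for robust covariance estimation, and for Gaussian data we do so at every accuracy. Our upper bounds are unconditional. They match, up to logarithmic factors, lower bounds that we prove in the low-degree polynomial model, which is also the model used in [5], [7].

*Organization.* Sec. II states the certificate and its consequence for distortion. Sec. III gives the estimators, their guarantees and the lower bound. Sec. IV discusses earlier work, and Sec. V treats mean estimation and regression. Sec. VI proves the certificate, and Sec. VII concludes. The appendices prove the results of Sec. III.

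### A. Notation

The rows of $X\in\mathbb R^{n\times d}$ are $x_i$, and $X_T$ is the sub-matrix with rows in $T$. We write $\|\cdot\|$ for the Euclidean and spectral norms. The space of symmetric tensors of order $m$, with the Euclidean inner product, is $\mathrm{Sym}^m$. The letters $C,c$ denote large and small absolute constants that may change between uses. "Whp" means with probability at least $1-Cn^{-10}$.

Throughout, $d\le n\le e^{cd}$, the number $k=\eta n\le n/2$ is an integer, and the level is an integer with $1\le\ell\le k/2$. (At higher levels there is time to enumerate all $k$-subsets.) Define
$$\varepsilon_\ell=\Big(\frac{\eta^2d^2\log^3n}{n\ell}\Big)^{1/4},\qquad \varepsilon=\sqrt\eta+\sqrt{\frac dn}+\varepsilon_\ell,\qquad \varepsilon_G=\eta\log\frac1\eta+\sqrt{\frac{d\log n}{n}}+\varepsilon_\ell .$$

A vector $x$ is $\kappa$-subgaussian if $\mathbb Ee^{\langle x,u\rangle}\le e^{\kappa^2\|u\|^2/2}$ for all $u$. We use two standard facts [18]. For a standard Gaussian matrix,
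$$\max_{|T|=j}\|X_T\|^2\le C\big(d+j\log(en/j)\big)\tag{1}$$
holds in expectation for each $j$, and whp for all $j$ at once. For independent isotropic $\kappa$-subgaussian rows, whp,
$$\|X^\top X/n-I\|\le C\kappa^2\sqrt{d/n},\qquad \Big\|\sum_ix_i\Big\|\le C\kappa\sqrt{dn}.\tag{2}$$

### B. What is new in the certificate

Let $w$ be the indicator of a $k$-subset and let $t_i=\langle x_i,v\rangle$ for a unit vector $v$. The quantity to bound is $\sum_iw_it_i^2$.

(1) The classical proof removes $w$ by Cauchy–Schwarz and then bounds $\sum_it_i^4$. This is lossy, because one sample can have $t_i^4\approx d^2$. We remove a factor of $v$ instead, which leaves $\|\sum_iw_it_ix_i\|^2$. The diagonal part of this square is about $d$ times the original quantity, so it costs only an additive $O(d)$.

(2) We represent the off-diagonal part using operators $B_i$ that add the index $i$ to an $\ell$-subset and delete one factor from a symmetric tensor. Because these two actions go in opposite directions, $\sum_iB_i^\top B_i$ has norm about $n$, while $\sum_iB_iB_i^\top$ has norm only about $d$. The leading fluctuation depends on the product of these two norms, and this yields $\varepsilon_\ell$.

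(3) This argument loses a logarithm that matters when $\eta$ is constant. A second certificate, based on a truncated fourth moment, removes it. That certificate also has a sharp leading constant, which lets us reach errors below $\sqrt\eta$ for Gaussian data.

## II. Certifying Sparse Singular Values

### A. Problem setting

Let $\mathcal V=\{(w,v)\in\{0,1\}^n\times\mathbb R^d:\sum_iw_i=k,\ \|v\|=1\}$. The squared sparse singular value of $X$ is
$$\mathrm{SSV}(X)=\max_{|T|=k}\|X_T\|^2=\max_{(w,v)\in\mathcal V}\sum_iw_i\langle x_i,v\rangle^2 .$$
A certification algorithm must return an upper bound on $\mathrm{SSV}(X)$ for every $X$. For random $X$, we want this bound to be much smaller than the trivial bound $\|X\|^2\approx n$.

### B. The relaxation and its guarantee

**Definition 2.1.** A *level-$\ell$ pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on real polynomials in $(w,v)$ of degree at most $4\ell+2$ such that:

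- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}g=0$ if $g$ vanishes on $\mathcal V$;
- $\tilde{\mathbb E}g^2\ge0$ if $\deg g\le2\ell+1$.

Let $V(X)=\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_iw_i\langle x_i,v\rangle^2$.

Evaluation at a point of $\mathcal V$ is a pseudo-expectation, and $w_i$ and $1-w_i$ are squares on $\mathcal V$. Hence $\mathrm{SSV}(X)\le V(X)\le\|X\|^2$.

Computing $V(X)$ is a semidefinite program of size $n^{O(\ell)}$ with a bounded feasible set. The uniform distribution on $\mathcal V$ has explicit rational moments and lies in the relative interior of that set. The ellipsoid method therefore solves the program to any inverse-polynomial accuracy in time $n^{O(\ell)}$ (cf. [21]). As usual, we treat operations such as matrix square roots as exact.

**Theorem 2.2.** *If the rows of $X$ are independent and $\kappa$-subgaussian, then with probability at least $1-2e^{-d}$,*
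$$V(X)\le C\kappa^2n\left(\sqrt\eta+\sqrt{\frac dn}+\Big(\frac{\eta^2d^2\log^3n}{n\ell}\Big)^{1/4}\right)=C\kappa^2n\varepsilon .$$

The proof is in Sec. VI. The rows need not be isotropic, and their covariance may be singular.

### C. Application to the distortion of random subspaces

The distortion of a subspace $E\subset\mathbb R^n$ is $\max_{0\ne z\in E}\sqrt n\|z\|/\|z\|_1$.

**Corollary 2.3.** *Let $n\ge Cd$ and $C\le\Delta\le\sqrt n$, and let $E$ be the column span of a standard Gaussian $X$. Whp, one can certify that $E$ has distortion at most $\Delta$ in time*
$$n^{O\left(1+d^2\log^3n/(n\Delta^4)\right)}.$$

*Proof.* Take $k=\lceil2n/\Delta^2\rceil$ and $\ell=\lceil Cd^2\log^3n/(n\Delta^4)\rceil$. If $\ell\le k/2$, Theorem 2.2 certifies $\mathrm{SSV}(X)\le n/4$. Otherwise, enumeration certifies the same bound by (1). By (2), we can also check that $X^\top X\succeq(n/2)I$.

Every $z\in E$ therefore keeps at least half of $\|z\|^2$ outside its $k$ largest entries. Each remaining entry is at most $\|z\|_1/k$ in magnitude. Thus $\|z\|^2/2\le\|z\|_1^2/k$. ∎

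## III. Robust Covariance Estimation

### A. Problem setting

**Assumption 3.1.** The clean samples are $z_i=Wx_i$, where $W$ is an unknown invertible matrix and the $x_i$ are independent, isotropic and $\kappa$-subgaussian. An adversary inspects all of them and replaces at most $k$. We observe the resulting points $\tilde z_1,\dots,\tilde z_n$.

Let $\Sigma=WW^\top$. We measure error by $\mathrm{err}(\hat\Sigma)=\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|$. No bound on the condition number of $\Sigma$ is assumed.

### B. The estimators: main idea

Clean data have a small value of $V$. If the whitened observations have a large value, most of it must come from outliers, and the optimal pseudo-expectation tells us which points to down-weight.

**Algorithm 1 (filtering).** Set $\alpha=C\kappa^2\varepsilon$ and $p_i=1$ for all $i$. Repeat the following steps.

1. Let $\hat\Sigma=\frac1n\sum_ip_i\tilde z_i\tilde z_i^\top$.
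2. Find a level-$\ell$ pseudo-expectation that maximizes $\sum_ip_i\tau_i$ to within $\alpha n$, where $\tau_i=\tilde{\mathbb E}[w_i\langle\hat\Sigma^{-1/2}\tilde z_i,v\rangle^2]$.
3. If $\sum_ip_i\tau_i\le4\alpha n$, return $\hat\Sigma$. Otherwise set $p_i\leftarrow p_i(1-\tau_i/\max_{j:p_j>0}\tau_j)$.

For Gaussian data, the covariance determines the fourth moments, so any excess in them can be attributed to outliers. We use a truncated fourth power. For an integer $m\ge2$, let $\lambda=(m-1)/(4d)$ and
$$f(s)=\lambda^{-1}s\,h(s),\qquad h(s)=1-\big(1-\tfrac s{4d}\big)^{m-1}.$$
On $[0,4d]$, the function $h$ is concave and lies between $\lambda s/(1+\lambda s)$ and $\min(1,\lambda s)$. So for $s\in[0,4d]$, $r\in[0,1]$ and $\theta>0$,
$$0\le f(s)\le\min(s^2,s/\lambda),\qquad f(rs)\ge r^2f(s),\qquad s\le\theta+(\lambda+1/\theta)f(s).\tag{3}$$

For a complex vector $\zeta$, let $A(\zeta)$ be the compression to $\mathrm{Sym}^m$ of
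$$\lambda^{-1}\,\zeta\zeta^*\otimes\Big[I-\big(I-\tfrac{\zeta\zeta^*}{4d}\big)^{\otimes(m-1)}\Big].$$
This operator is positive semidefinite when $\|\zeta\|^2\le4d$. For unit $v$,
$$\langle v^{\otimes m},A(\zeta)v^{\otimes m}\rangle=f(|\langle\zeta,v\rangle|^2).\tag{4}$$

**Algorithm 2 (refinement for Gaussian data).** Set $m=1+\min(\ell,\lfloor cd\rfloor)$ and $\beta=C\sqrt{d^2\log n/(nm)}$. Run Algorithm 1, and return its output if $\beta>1$. Otherwise form the $n'=\lfloor n/2\rfloor$ complex points $\xi_j=(\tilde z_{2j-1}+\mathrm i\tilde z_{2j})/\sqrt2$. Set $\delta=1/4$ and repeat the following $\lceil\log_2n\rceil$ times.

1. Let $\Sigma_0=\hat\Sigma/(1-\delta)$ and $q_j=\Sigma_0^{-1/2}\xi_j$.
2. Minimize $\|\sum_jp_jA(q_j)\|$ to within $\beta n'$. The minimum is over $p\in[0,1]^{n'}$ with $\sum_jp_j\ge n'-k$ and with $p_j=0$ whenever $\|q_j\|^2>4d$.
3. Set $\hat\Sigma\leftarrow\frac1{n'}\mathrm{Re}\sum_jp_j\xi_j\xi_j^*$ and $\delta\leftarrow\delta/2+C\varepsilon_G$.

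### C. Guarantees

**Theorem 3.2.** *Suppose that Assumption 3.1 holds and $\kappa^2\varepsilon\le c$. Whp, Algorithm 1 runs in time $n^{O(\ell)}$ and returns $\hat\Sigma$ with $\mathrm{err}(\hat\Sigma)\le C\kappa^2\varepsilon$.*

**Theorem 3.3.** *Suppose that Assumption 3.1 holds with Gaussian $x_i$, and that $\varepsilon_G\le c$. Whp, Algorithm 2 runs in time $n^{O(\ell)}$ and returns $\hat\Sigma$ with*
$$\mathrm{err}(\hat\Sigma)\le C\left(\eta\log\frac1\eta+\sqrt{\frac{d\log n}n}+\Big(\frac{\eta^2d^2\log^3n}{n\ell}\Big)^{1/4}\right).$$

The proofs are in Appendices A and B. For Gaussian data, any accuracy $\alpha\in[C\eta\log(1/\eta),c]$ is thus reached with
$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{\eta^2d^2}{\alpha^4\ell}\Big)$$
samples. For example, with small constant $\eta$ and constant accuracy, $\tilde O(d^{2-a})$ samples suffice in time $\exp\tilde O(d^a)$, for every $a\in[0,1)$.

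### D. Why the tradeoff is tight for low-degree tests

Let $\mathbb Q$ be the law of $n$ independent samples from $N(0,I)$. Under $\mathbb P$, draw a uniform unit vector $u$, and then draw $n$ independent samples from
$$(1-\eta)\,N(0,I-\alpha uu^\top)+\eta\,N\Big(0,I+\frac{(1-\eta)\alpha}\eta uu^\top\Big).$$

**Theorem 3.4.** *Let $\sqrt{d/n}\le\alpha\le1$ and $\gamma=n\alpha^4D/(\eta^2d^2)\le1/120$. Every polynomial $F$ of degree at most $D$ satisfies*
$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le60\gamma\,\mathrm{Var}_{\mathbb Q}F.$$

The proof is in Appendix C. To interpret the result, let $\eta n\to\infty$. With probability tending to one, at most $2\eta n$ samples come from the second component, and their squared projections on $u$ sum to more than $\alpha n/3$. So each of the following would distinguish $\mathbb P$ from $\mathbb Q$:

- an estimator with error $\alpha/3$ at corruption rate $2\eta$, for $\alpha<1$;
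- a certificate that $\mathrm{SSV}\le\alpha n/3$ at sparsity $2\eta n$;
- a certificate of distortion below $(2\eta)^{-1/2}$, taking $\alpha=1$ so that $Xu$ is sparse.

By Theorem 3.4, a polynomial test needs degree $\Omega(\eta^2d^2/(n\alpha^4))$ to separate the two laws. Up to logarithmic factors, this is the level used by Theorem 3.3 and Corollary 2.3. It is also the level used by Theorem 2.2 when $\alpha\ge C(\sqrt\eta+\sqrt{d/n})$.

Degree $D$ is the usual proxy for running time $\exp\tilde\Theta(D)$. Such bounds are evidence of hardness, not lower bounds for all algorithms; see [23] for a problem where the prediction fails.

## IV. Related Work

The closest works are [5] and [6]. The table compares the distortion that can be certified, ignoring logarithmic factors and the trivial floor of one.

| Method | Distortion | Time |
|---|---|---|
| Fourth moments [8] | $d/\sqrt n$ | polynomial |
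| Subset enumeration, as in [9], [10] | $(d/\ell)^{1/4}$ | $n^{O(\ell)}$ |
| Guruswami–Hsieh–Raghavendra [6] | $O(1)$ | $\exp\tilde O(d^2/n)$ |
| Diakonikolas et al. [5] | $d^{1/2+\epsilon}/n^{1/4}$ | $n^{O(1/\epsilon)}$ |
| Diakonikolas et al. [5] | $d^{1/2}/n^{1/4}$ | $n^{O(\log d)}$ |
| Corollary 2.3 | $d^{1/2}/(n\ell)^{1/4}$ | $n^{O(\ell)}$ |

For covariance estimation at constant accuracy, [5] uses $\tilde O(\eta^2d^{2+2\epsilon}+d^{1+\epsilon})$ samples and time $n^{O(1/\epsilon)}$. Its proof expands Schatten norms into graph matrices. Theorem 3.2 removes $\epsilon$ from both bounds and divides the leading sample term by $\ell$. Error $O(\eta\log(1/\eta))$ was known in polynomial time from $\tilde O(d^2/\eta^2)$ Gaussian samples [2], [20], and Theorem 3.3 extends this to larger time budgets. Robust regression with subquadratically many samples, with guarantees that depend on the condition number, is studied in [22].

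Several of our tools come from earlier work:

- Applying Cauchy–Schwarz and then re-flattening the off-diagonal terms is standard for tensor certificates [11], [12].
- Subexponential SoS tradeoffs appear in [13]. Matrices indexed by subsets, and by symmetric tensors, were used for tensor PCA in [14] and [15] respectively.
- The self-bounding step in Lemma 6.3 follows Rudelson [16], and the transfer from Gaussian to subgaussian data follows [5].
- Filtering is due to [2], and repeated whitening is used in [20].
- Theorem 3.4 follows the calculation of Mao and Wein [7], and closely related instances appear in [5]. We include it to make the dependence on the degree explicit.

## V. Extensions: Mean Estimation and Regression

Here $\kappa$ is a constant, $\varepsilon\le c$, and the $x_i$ are as in Assumption 3.1. In both results, at most $k$ samples are replaced and the running time is $n^{O(\ell)}$.

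**Corollary 5.1.** *Let $z_i=\mu+\Sigma^{1/2}x_i$. Run Algorithm 1 on the points $(\tilde z_i,1)$ and set $\hat\mu=\sum_ip_i\tilde z_i/\sum_ip_i$. Whp,*
$$\|\Sigma^{-1/2}(\hat\mu-\mu)\|\le C\big(\sqrt{\eta\varepsilon}+\sqrt{d/n}\big).$$

**Corollary 5.2.** *Let $z_i=\Sigma^{1/2}x_i$ and $y_i=\langle b,z_i\rangle+\sigma g_i$, where $\sigma>0$ and the $g_i$ are independent subgaussian noise variables of variance one. Run Algorithm 1 on the corrupted pairs $(z_i,y_i)$, and let $\hat b$ be the least squares fit with weights $p_i$. Whp,*
$$\|\Sigma^{1/2}(\hat b-b)\|\le C\sigma\varepsilon.$$

Both are proved in Appendix A.

## VI. Proof of the Certificate

### A. Main lemmas

The first two lemmas bound $V$ for a standard Gaussian matrix $X$.

**Lemma 6.1 (all levels).**
$$\mathbb EV(X)\le Cn\left[\frac dn+\sqrt{\eta\log n}+\Big(\frac{\eta^2d^2\log n}{n\ell}\Big)^{1/4}\right].$$

**Lemma 6.2 (high levels).** *There is a constant $C_1$ such that, if $n\ell\ge C_1d^2\log n$, then $V(X)\le Cn(\sqrt\eta+\sqrt{d/n})$ with probability at least $1/2$.*

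Each of them rests on a concentration bound.

**Lemma 6.3.** *Let $B_1,\dots,B_n$ be real matrices of a common shape, with at most $N$ rows and at most $N$ columns. Suppose that $\|\sum_iB_i^\top B_i\|\le a$ and $\|\sum_iB_iB_i^\top\|\le b$. Let $y_i\sim N(0,I_d)$ be independent, and put $G=\sum_{i,j}\langle y_i,y_j\rangle B_i^\top B_j$ and $L=\log(2N)$. Then*
$$\mathbb E\|G-\mathbb EG\|\le4\sqrt{Ldab}+8L(a+b).$$

**Lemma 6.4.** *Let $\zeta_i\in\mathbb C^d$ be independent standard complex Gaussian vectors, with $\mathbb E\zeta_i\zeta_i^*=I$. Let $2\le m\le d/6$ and $0<\beta\le1$. There is a number $\bar f\in[0,2]$ for which the following holds except with probability*
$$ne^{-d}+2(2ed/m)^m\exp(-c\beta^2nm^2/d^2).$$
*All $\|\zeta_i\|^2\le4d$, and for every real $d\times d$ matrix $R$ with $\|R\|\le1$,*
$$\frac1n\sum_iA(R^\top\zeta_i)\preceq(\bar f+\beta)I,\qquad\frac1n\sum_iA(\zeta_i)\succeq(\bar f-\beta)I.$$

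*Proof of Theorem 2.2.* The function $\sqrt{V(\cdot)}$ is a supremum of square roots of positive semidefinite quadratic forms, so it is a seminorm. It is at most the Frobenius norm, and hence is $1$-Lipschitz.

Let $X_0$ be standard Gaussian. If $n\ell<C_1d^2\log n$, then $\sqrt{\eta\log n}\le C\varepsilon_\ell$, and Lemma 6.1 gives $\mathbb E\sqrt{V(X_0)}\le C\sqrt{n\varepsilon}$. Otherwise Lemma 6.2 gives this bound for the median, and Gaussian concentration gives it for the mean.

Since it is a seminorm, $\sqrt{V(X)}=\sup_{Z\in\mathcal T}\langle Z,X\rangle$ for a symmetric subset $\mathcal T$ of the Frobenius unit ball. This process has $\kappa$-subgaussian increments. Talagrand's comparison inequality [18, Secs. 8.5–8.6] states that, with probability at least $1-2e^{-t^2}$,
$$\sup_{Z\in\mathcal T}\langle Z,X\rangle\le C\kappa\Big(\mathbb E\sup_{Z\in\mathcal T}\langle Z,X_0\rangle+t\Big).$$
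Take $t=\sqrt d\le\sqrt{n\varepsilon}$. ∎

### B. Proof of Lemmas 6.3 and 6.1

*Proof of Lemma 6.3.* We use the Gaussian series inequality [17, Thm. 4.1.1]. For fixed matrices $Z_j$ with both dimensions at most $N$, and independent standard Gaussians $g_j$,
$$\mathbb E\Big\|\sum_jg_jZ_j\Big\|\le\Big(2L\max\Big\{\Big\|\sum_jZ_jZ_j^\top\Big\|,\Big\|\sum_jZ_j^\top Z_j\Big\|\Big\}\Big)^{1/2}.$$

For $s\le d$, let $\Gamma_s=\sum_iy_{is}B_i$, so that $G=\sum_s\Gamma_s^\top\Gamma_s$. Let $H=\sum_s\Gamma_s\Gamma_s^\top$, and let $\phi$ be the larger of $\mathbb E\|G-\mathbb EG\|$ and $\mathbb E\|H-\mathbb EH\|$. Then $\mathbb E\|G\|\le da+\phi$ and $\mathbb E\|H\|\le db+\phi$.

Let primes denote independent copies. Apply Jensen's inequality, and then replace $(\Gamma,\Gamma')$ by the identically distributed pair $(\Gamma\pm\Gamma')/\sqrt2$. This gives
$$\mathbb E\|G-\mathbb EG\|\le\mathbb E\|G-G'\|\le2\,\mathbb E\Big\|\sum_{s,i}y_{is}\,\Gamma_s'^\top B_i\Big\|.$$
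Given $\Gamma'$, the last sum is a Gaussian series. Its two variance matrices are
$$\sum_s\Gamma_s'^\top\Big(\sum_iB_iB_i^\top\Big)\Gamma_s'\preceq bG',\qquad\sum_iB_i^\top H'B_i\preceq a\|H'\|I.$$
Hence $(\mathbb E\|G-\mathbb EG\|)^2\le8L(2dab+(a+b)\phi)$. Transposing every $B_i$ gives the same bound for $H$. Thus $\phi^2\le16Ldab+8L(a+b)\phi$, and the lemma follows. ∎

*Proof of Lemma 6.1.*

*Step 1: decoupling.* Let $X'$ be an independent copy of $X$. Every fixed $\tilde{\mathbb E}$ satisfies $\mathbb E_{X'}\tilde{\mathbb E}\sum_iw_i\langle x_i',v\rangle^2=k$. By Jensen's inequality,
$$\mathbb EV(X)\le k+\mathbb E\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_iw_i\big(\langle x_i,v\rangle^2-\langle x_i',v\rangle^2\big)=k+2\,\mathbb E\sup_{\tilde{\mathbb E}}\tilde{\mathbb E}\sum_iw_it_i\langle y_i,v\rangle.\tag{5}$$
Here $t_i=\langle x_i,v\rangle$, and the $y_i$ are standard Gaussian vectors independent of $X$. The equality holds because $(X\pm X')/\sqrt2$ are independent standard Gaussian matrices.

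Pseudo-expectations satisfy the Cauchy–Schwarz inequality, and $\tilde{\mathbb E}\|v\|^2=1$. Therefore
$$\Big(\tilde{\mathbb E}\sum_iw_it_i\langle y_i,v\rangle\Big)^2\le\tilde{\mathbb E}\Big\|\sum_iw_it_iy_i\Big\|^2\le\max_i\|y_i\|^2\,V(X)+\tilde{\mathbb E}Q,\tag{6}$$
where $Q=\sum_{i\ne j}\langle y_i,y_j\rangle w_iw_jt_it_j$.

*Step 2: a matrix that represents $Q$.* Define $U_i:\mathbb R^{\binom{[n]}\ell}\to\mathbb R^{\binom{[n]}{\ell+1}}$ by $U_ie_S=e_{S\cup\{i\}}$ if $i\notin S$, and $U_ie_S=0$ otherwise. Let $K_i:\mathrm{Sym}^\ell(\mathbb R^d)\to\mathrm{Sym}^{\ell-1}(\mathbb R^d)$ contract the first index with $x_i$. Put
$$B_i=U_i\otimes K_i,\qquad M=\sum_{i\ne j}\langle y_i,y_j\rangle B_i^\top B_j.$$
Let $\omega_S=\prod_{i\in S}w_i$ for $|S|=\ell$, and let $\psi=\omega\otimes v^{\otimes\ell}$.

Consider a point of $\mathcal V$ and indices $i\ne j$. The inner product $\langle U_i\omega,U_j\omega\rangle$ counts the $(\ell+1)$-subsets of the support of $w$ that contain both $i$ and $j$. It therefore equals $\binom{k-2}{\ell-1}w_iw_j$. Also, $K_iv^{\otimes\ell}=t_iv^{\otimes(\ell-1)}$. So on $\mathcal V$,
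$$\psi^\top M\psi=\binom{k-2}{\ell-1}Q,\qquad\|\psi\|^2=\binom k\ell.$$
The polynomial $\psi^\top(\|M\|I-M)\psi$ is a sum of squares of polynomials of degree $2\ell$. Hence
$$\tilde{\mathbb E}Q\le\frac{k(k-1)}{\ell(k-\ell)}\|M\|\le\frac{2k}\ell\|M\|.\tag{7}$$

*Step 3: the two norms.* Since $U_i^\top U_i\preceq I$,
$$\Big\|\sum_iB_i^\top B_i\Big\|\le\Big\|\sum_iK_i^\top K_i\Big\|\le\|X\|^2=:a.$$
The matrix $\sum_iB_iB_i^\top$ is block diagonal, with one block $\sum_{i\in T}K_iK_i^\top$ for each $(\ell+1)$-set $T$. For $g\in\mathrm{Sym}^{\ell-1}$, the tensor $K_i^\top g$ is the average of the $\ell$ ways of inserting $x_i$ into $g$. Therefore
$$\|K_i^\top g\|^2=\frac1\ell\|x_i\|^2\|g\|^2+\frac{\ell-1}\ell\|(x_i^\top\otimes I)g\|^2,$$
where the second term is absent if $\ell=1$. The sum over $i\in T$ is at most $(\|X_T\|_F^2/\ell+\|X_T\|^2)\|g\|^2$. It follows that
$$\Big\|\sum_iB_iB_i^\top\Big\|\le3\max_{|T|=\ell+1}\|X_T\|^2=:b.$$
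We have $b\le3a$, and (1) gives $\mathbb Ea\le Cn$ and $\mathbb Eb\le C(d+\ell\log n)$.

*Step 4: conclusion.* Condition on $X$ and apply Lemma 6.3 with $N=n^{2\ell}$. In its notation,
$$G-\mathbb EG=M+\sum_i(\|y_i\|^2-d)B_i^\top B_i.$$
With blocks indexed by $\ell$-sets, the last sum is block diagonal, while $M$ has zero diagonal blocks. Thus $\|M\|\le2\|G-\mathbb EG\|$. Averaging over $X$ and using $d\le n$, we get
$$\mathbb E\|M\|\le C\big(d\sqrt{n\ell\log n}+n\ell\log n\big).$$
By (1), $\mathbb E\max_i\|y_i\|^2\le Cd$. Since the $y_i$ are independent of $X$, inequalities (5)–(7) give
$$\mathbb EV\le k+C\Big(d\,\mathbb EV+kd\sqrt{n\log n/\ell}+kn\log n\Big)^{1/2}.$$
Solving for $\mathbb EV$ and substituting $k=\eta n$ proves the lemma. ∎

### C. Proof of Lemmas 6.4 and 6.2

*Proof of Lemma 6.4.* A Chernoff bound gives $\Pr(\|\zeta_i\|^2>4d)\le e^{-d}$. When this event occurs, we replace the $i$-th summand by zero. The term $ne^{-d}$ pays for this change.

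*Removing $R$.* The map $Jv=(Rv,(I-R^\top R)^{1/2}v)$ is an isometry into $\mathbb C^{2d}$, and $J^*(\zeta,0)=R^\top\zeta$. Define $A$ on $\mathbb C^{2d}$ by the same formula, keeping the constant $4d$. Then
$$A(R^\top\zeta)=(J^{\otimes m})^*A((\zeta,0))J^{\otimes m}.$$
For the upper bound, it thus suffices to control $\sum_iA((\zeta_i,0))$, which does not involve $R$.

*The spectrum.* Extend $u=\zeta/\|\zeta\|$ to an orthonormal basis, and use the corresponding monomial basis of symmetric tensors. The operator $A((\zeta,0))$ is diagonal in this basis. On a monomial in which $u$ has exponent $N$, its eigenvalue is zero if $N\le1$, and otherwise it is
$$a_\zeta(N)=\frac{\|\zeta\|^2N}{\lambda m}\Big(1-\Big(1-\frac{\|\zeta\|^2}{4d}\Big)^{N-1}\Big).$$
This is nondecreasing in $N$, and $0\le a_\zeta(N)\le\nu N\mathbf 1\{N\ge2\}$ with $\nu=32d^2/m^2$.

Decompose $\mathrm{Sym}^m(\mathbb C^{2d})$ as $\bigoplus_{j\le m}\mathrm{Sym}^j(\mathbb C^d)\otimes\mathrm{Sym}^{m-j}(\mathbb C^d)$. On the $j$-th summand, $A((\zeta,0))$ acts as $A_j(\zeta)\otimes I$, where $A_j(\zeta)$ has the eigenvalues above. In particular, $A_m(\zeta)=A(\zeta)$.

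*Expectations.* The space $\mathrm{Sym}^j(\mathbb C^d)$ is irreducible under the unitary group [19], and the law of $\zeta$ is unitarily invariant. By Schur's lemma, the expectation of any function of $A_j(\zeta)$ is a multiple of $I$. That multiple is the average over $\zeta$ and over a uniformly random monomial of degree $j$. For such a monomial and $1\le s\le j$,
$$\Pr(N\ge s)=\prod_{t=j-s+1}^j\frac t{d+t-1}\le(m/d)^s.$$
These probabilities increase with $j$. Hence $\mathbb EA_j=\bar f_jI$ with $\bar f_j\le\bar f_m=:\bar f$. By (3) and (4), $\bar f\le\mathbb E|\langle\zeta,v\rangle|^4=2$.

*Concentration.* For $|\theta|\le1$ and $x\ge0$, we have $e^{\theta x}\le1+\theta x+\theta^2(e^x-1-x)$. Also, $\sum_{s\ge2}(em/d)^s\le15m^2/d^2$. Together these give
$$\mathbb E\exp\big(\theta(A_j-\bar f_jI)/\nu\big)\preceq\exp(15\theta^2m^2/d^2)\,I.$$
For independent Hermitian $Z_i$ and $\theta>0$, the matrix Laplace bound [17, Thm. 3.6.1] states that
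$$\Pr\Big(\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big)\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta Z_i}\Big).$$
Apply it with $Z_i=\pm(A_j(\zeta_i)-\bar f_jI)/\nu$, $t=\beta n/\nu$ and $\theta=\beta/960$. Each failure probability is at most $\dim\mathrm{Sym}^j(\mathbb C^d)\cdot\exp(-c\beta^2nm^2/d^2)$. These dimensions sum to $\binom{d+m}m\le(2ed/m)^m$, so a union bound completes the proof. ∎

*Proof of Lemma 6.2.* If $n\le Cd$, the claim follows from $V(X)\le\|X\|^2$. Otherwise take $m=1+\lceil C_1d^2\log(n/d)/n\rceil$, which satisfies $m\le\min(\ell+1,d/6)$.

Let $\zeta_i=(x_i+\mathrm ix_i')/\sqrt2$, where $X'$ is an independent copy of $X$. For real $v$, let
$$s_i(v)=|\langle\zeta_i,v\rangle|^2=\tfrac12\big(\langle x_i,v\rangle^2+\langle x_i',v\rangle^2\big).$$
If $C_1$ is large enough, the event of Lemma 6.4 with $\beta=1$ has probability at least $1/2$. On this event $3nI-\sum_iA(\zeta_i)$ is positive semidefinite, so (4) gives $\tilde{\mathbb E}\sum_if(s_i)\le3n$ for every $\tilde{\mathbb E}$.

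By the Markov–Lukács theorem, a polynomial of degree at most $m$ that is nonnegative on $[0,4d]$ has the form $\sigma_0+s(4d-s)\sigma_1$ or $s\sigma_0+(4d-s)\sigma_1$. Here $\sigma_0,\sigma_1$ are sums of squares, and each summand has degree at most $m$. On the sphere, both $s_i$ and $4d-s_i$ are sums of squares of linear forms.

Since $m+1\le2\ell+1$, the last inequality of (3) therefore remains valid after multiplying by $w_i$ and applying $\tilde{\mathbb E}$. Likewise, $\tilde{\mathbb E}(1-w_i)f(s_i)\ge0$. Taking $\theta=\eta^{-1/2}$,
$$\tilde{\mathbb E}\sum_iw_i\langle x_i,v\rangle^2\le2\,\tilde{\mathbb E}\sum_iw_is_i\le2k\theta+6n(\lambda+1/\theta)=8n\sqrt\eta+6n\lambda.$$
If $m\ge3$, then $\lambda\le C(d/n)\log(n/d)\le C\sqrt{d/n}$. If $m=2$, then $f(s)=s^2$, and the inequality $s\le\theta+s^2/\theta$ removes the term $\lambda$. ∎

## VII. Conclusions and Future Directions

We obtained the tradeoff among time, samples, corruption and accuracy for robust Gaussian covariance estimation in spectral norm. We also obtained the tradeoff among time, dimension and distortion for random subspaces. Both match low-degree lower bounds up to logarithmic factors.

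Two questions remain. For general subgaussian data our bounds stop at accuracy $\sqrt\eta$, and we have not determined the tradeoff below that point. Also, the level-one estimator solves a semidefinite program, and a fast spectral version would be more useful in practice.

## Appendix A. Proof of Theorem 3.2 and Its Corollaries

*Proof of Theorem 3.2.* We may assume that $\alpha\le1/20$. Apply (2) to $X$, and apply Theorem 2.2 to the padded matrix $[X,0]\in\mathbb R^{n\times2d}$. Whp,
$$\|X^\top X/n-I\|\le\alpha,\qquad\mathrm{SSV}(X)\le V([X,0])\le\alpha n.$$
Let $\mathcal B$ be the set of replaced indices and $\mathcal G$ its complement. We show that every iteration preserves
$$\sum_{i\in\mathcal G}(1-p_i)\le\sum_{i\in\mathcal B}(1-p_i),\tag{8}$$
which holds at the start.

Assume (8). Put $r_i=1-p_i$ on $\mathcal G$ and $r_i=1$ on $\mathcal B$. Then $\sum_ir_i\le2k$, so $r/2$ is a convex combination of indicators of sets of size at most $k$. Hence $\sum_ir_ix_ix_i^\top\preceq2\alpha nI$, and
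$$(1-3\alpha)\Sigma\preceq\frac1n\sum_{i\in\mathcal G}p_iz_iz_i^\top\preceq(1+\alpha)\Sigma.\tag{9}$$
In particular $\hat\Sigma\succeq\Sigma/2$, so $R=W^\top\hat\Sigma^{-1/2}/\sqrt2$ has norm at most one.

The linear isometry $v\mapsto(Rv,(I-R^\top R)^{1/2}v)$ carries $\tilde{\mathbb E}$ to a level-$\ell$ pseudo-expectation in dimension $2d$. For $i\in\mathcal G$, we have $\tau_i=2\tilde{\mathbb E}[w_i\langle x_i,Rv\rangle^2]$. Therefore
$$\sum_{i\in\mathcal G}p_i\tau_i\le2V([X,0])\le2\alpha n.$$
If the algorithm continues, the total score exceeds $4\alpha n$. The update then removes more weight from $\mathcal B$ than from $\mathcal G$, which preserves (8). Each update sets a new weight to zero, so there are at most $2k$ updates.

At termination, the optimum in step 2 is at most $5\alpha n$. Evaluating at points of $\mathcal V$ whose support contains $\mathcal B$ gives
$$\frac1n\sum_{i\in\mathcal B}p_i\tilde z_i\tilde z_i^\top\preceq5\alpha\hat\Sigma.\tag{10}$$
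By (9) and (10),
$$(1-3\alpha)\Sigma\preceq\hat\Sigma\preceq\frac{1+\alpha}{1-5\alpha}\Sigma\preceq(1+8\alpha)\Sigma.\qquad∎$$

*Proof of Corollary 5.1.* Algorithm 1 is unchanged if its inputs are multiplied by signs. After multiplication by independent random signs, the vectors $(x_i,1)$ are isotropic and $O(1)$-subgaussian. The proof above therefore applies.

Let $\tilde x_i=\Sigma^{-1/2}(\tilde z_i-\mu)$. For a unit vector $u$,
$$\sum_ip_i\langle\tilde x_i,u\rangle=\sum_i\langle x_i,u\rangle-\sum_ir_i\langle x_i,u\rangle+\sum_{i\in\mathcal B}p_i\langle\tilde x_i,u\rangle.$$
The first term is at most $C\sqrt{dn}$ by (2). By Cauchy–Schwarz, the bound $\sum_ir_ix_ix_i^\top\preceq2\alpha nI$ and (10), the other two are at most $C\sqrt{k\alpha n}$ in magnitude. Divide by $\sum_ip_i\ge n-2k\ge n/2$. ∎

*Proof of Corollary 5.2.* The pair $(z_i,y_i)$ is an invertible linear image of $(x_i,g_i)$. In the latter coordinates, the weighted second moment is $I+E$ with $\|E\|\le8\alpha$. Put $e=\Sigma^{1/2}(b-\hat b)$. The least squares objective is $(e,\sigma)^\top(I+E)(e,\sigma)$. Its minimizer is $e=-\sigma(I+E_{11})^{-1}E_{12}$, which has norm at most $14\alpha\sigma$. ∎

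## Appendix B. Proof of Theorem 3.3

The choices of $m$ and $\beta$ give
$$\beta\le C\Big(\sqrt{\frac{d^2\log n}{n\ell}}+\sqrt{\frac{d\log n}n}\Big),\qquad\lambda\beta\le C\sqrt{\frac{d\log n}n}.$$
Hence $\sqrt{\eta\beta}+\lambda\beta\le C\varepsilon_G$. If $\beta>1$, it follows that $\varepsilon\le C\varepsilon_G$, and Theorem 3.2 already proves the claim.

Suppose that $\beta\le1$. From here on, $n$ denotes the number of pairs, which changes only constants. Before corruption, the pairs are $\Sigma^{1/2}\zeta_i$ for standard complex Gaussian vectors $\zeta_i$. Let $\mathcal B$ be the set of at most $k$ corrupted pairs, and $\mathcal G$ its complement.

We work on the events of Theorem 3.2 and Lemma 6.4, and on the events (1) and (2) for the real and imaginary parts of the $\zeta_i$. All of these hold whp. Lemma 6.4 is uniform in $R$, so the same events serve for every round.

At the start, $\mathrm{err}(\hat\Sigma)\le1/4$. We show that one round turns an error of at most $\delta\le1/4$ into an error of at most $\delta/2+C\varepsilon_G$.

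*Upper bound on the objective.* The matrix $R=\Sigma^{1/2}\Sigma_0^{-1/2}$ satisfies $(1-2\delta)I\preceq R^\top R\preceq I$, and $q_i=R^\top\zeta_i$ on $\mathcal G$. The indicator of $\mathcal G$ is feasible in step 2. So Lemma 6.4 and (4) imply that, for every real unit vector $v$,
$$\sum_ip_if(\tilde s_i)\le n(\bar f+2\beta),\qquad\tilde s_i=|\langle q_i,v\rangle|^2.\tag{11}$$

*The clean points account for almost all of it.* Fix $v$. Put $r=\|Rv\|^2\in[1-2\delta,1]$ and $s_i=|\langle\zeta_i,Rv\rangle|^2/r$, so that $\tilde s_i=rs_i$ on $\mathcal G$. Define
$$t=\frac1n\max_{|T|=2k}\sum_{i\in T}f(s_i).$$
By (1), the $j$ largest $s_i$ sum to at most $C(d+j\log(en/j))$. The $j$-th largest is thus at most $C(d/j+\log(en/j))$. Use $f(s)\le s/\lambda$ for the $m$ largest values and $f(s)\le s^2$ for the rest. This gives
$$t\le\frac Cn\Big(\frac{d^2}m+d\log n+k\log^2\frac1\eta\Big)\le C\Big(\beta+\eta\log^2\frac1\eta\Big).$$
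Using $f(s)\le s/\lambda$ for all values gives a second bound, $\lambda t\le C(d/n+\eta\log(1/\eta))$.

The points in $\mathcal G$ have total weight at least $n-2k$. By (3), (4) and the lower bound in Lemma 6.4,
$$\sum_{i\in\mathcal G}p_if(\tilde s_i)\ge r^2n(\bar f-\beta-t)\ge n(\bar f-8\delta-\beta-t).$$
Subtracting this from (11) yields $\sum_{i\in\mathcal B}p_if(\tilde s_i)\le n\gamma$, where $\gamma=8\delta+3\beta+t$.

*The new error.* Apply the last inequality of (3) with $\theta=\sqrt{\gamma/\eta}$. We get
$$\frac1n\sum_{i\in\mathcal B}p_i\tilde s_i\le C(\sqrt{\eta\gamma}+\lambda\gamma).$$
By (1) and (2), $|\frac1n\sum_{i\in\mathcal G}p_is_i-1|\le C(\sqrt{d/n}+\eta\log(1/\eta))$. In the direction $\Sigma_0^{-1/2}v$, the ratio of the new estimated variance to the true variance is $\frac1{rn}\sum_ip_i\tilde s_i$. Since $r\ge1/2$ and $v$ was arbitrary, the new error is at most
$$C\sqrt{\eta\delta}+C\lambda\delta+C\varepsilon_G.$$
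The first term is at most $\delta/4+C^2\eta$. The constant in the second term does not depend on $m$, so that term is at most $\delta/4$ when the constant $c$ defining $m$ is small enough. This proves the recursion. After $\lceil\log_2n\rceil$ rounds, the error is $O(\varepsilon_G)$.

Each round solves one semidefinite program with matrices of order at most $d^{\ell+1}$, so the total time is $n^{O(\ell)}$. ∎

## Appendix C. Proof of Theorem 3.4

Expand $F$ in the orthonormal Hermite basis of $\mathbb Q$. By Cauchy–Schwarz, it suffices to bound the sum $\Lambda$ of the squared $\mathbb P$-expectations of the basis elements of degrees $1$ to $D$.

Let $c_j$ be the expectation of the $j$-th normalized univariate Hermite polynomial under the law of one sample along $u$. Given $u$, the single-sample basis element with multi-index $a$ has expectation $c_{|a|}\sqrt{|a|!/a!}\,u^a$. Let $u'$ be an independent copy of $u$. Summing over multi-indices, as in [7], gives
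$$\Lambda=\sum_{t=1}^D\mathbb E\langle u,u'\rangle^t\;[\rho^t]\Big(\sum_{j\ge0}c_j^2\rho^j\Big)^n,$$
where $[\rho^t]$ extracts a coefficient.

The odd $c_j$ vanish, and
$$c_{2j}=\frac{(2j-1)!!}{\sqrt{(2j)!}}\left[(1-\eta)(-\alpha)^j+\eta\Big(\frac{(1-\eta)\alpha}\eta\Big)^j\right].$$
Thus $c_0=1$, $c_2=0$, and $|c_{2j}|\le2\eta(\alpha/\eta)^j$ for $j\ge2$. In the variable $z=(\alpha\rho/\eta)^2$, the $n$-th power above is dominated coefficientwise by $(1+4\eta^2z^2/(1-z))^n$.

Fix $s$ with $2\le s\le D/2$, and put $z_0=\min\{1/2,\sqrt{s/(8n\eta^2)}\}$. The coefficient of $z^s$ is at most $z_0^{-s}\exp(8n\eta^2z_0^2)\le(e/z_0)^s$. Also, $\mathbb E\langle u,u'\rangle^{2s}\le(2s-1)!!/d^s\le(s/d)^s$. The term $t=2s$ of $\Lambda$ is therefore at most $(e\alpha^2s/(z_0\eta^2d))^s$.

Using $2s\le D$ and $\alpha^2\ge d/n$,
$$\frac{\alpha^2s}{z_0\eta^2d}=\max\Big\{\frac{2s\alpha^2}{\eta^2d},\ \frac{\alpha^2\sqrt{8ns}}{\eta d}\Big\}\le\max\{\gamma,2\sqrt\gamma\}=2\sqrt\gamma.$$
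Since $\gamma\le1/120$, we have $2e\sqrt\gamma\le1/2$. Hence
$$\Lambda\le\sum_{s\ge2}(2e\sqrt\gamma)^s\le8e^2\gamma\le60\gamma.\qquad∎$$
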